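\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{observation}[theorem]{Observation}
\newcommand{\wild}{{\ast}}

\begin{document}

\title{Hanabi is NEXP-complete for Players who Do Not Cheat}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Hanabi is a cooperative card game in which players see every hand except their own. It is known to be NP-hard when all hidden information is removed. We determine its complexity when the hidden information is kept. We consider two players, the official rules and a uniformly shuffled deck, and let the number of card values and the hand size grow. The input is a position, given by the public record of the moves made so far.

We show that deciding whether the players can guarantee a perfect score is NEXP-complete for every fixed number of colors $c\geq 2$. In particular, the problem is provably not in NP. If the number of colors may also grow, then for every fixed $\varepsilon\in(0,1)$ it is NEXP-hard to distinguish positions that can be won with certainty from those that can be won with probability at most $\varepsilon$. In contrast, for every fixed hand size the optimal winning probability can be computed in polynomial space.
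\end{abstract}

\section{Introduction}

Algorithmic combinatorial game theory has a good idea of how hard a game ought to be. Among games of polynomial length, puzzles tend to be NP-complete, two-player games tend to be PSPACE-complete, and team games with private information can reach NEXP~\cite{HD,PR}. The first two levels contain many games that people actually play. The standard examples for the third are formal ones, built from formulas or constraint graphs.

Hanabi is a natural candidate for the third level. Its players must agree on \emph{conventions}, so that each move tells the partner something about cards that he or she cannot see. This has made the game a benchmark for cooperative artificial intelligence~\cite{Bard}. However, the known hardness result, due to Baffier et al.~\cite{Baffier}, is about a single player who knows all the cards and the order of the deck. It leaves open how hard it is to find good conventions. In this paper we show that this task is NEXP-complete, already for two players and two colors, when the number of values and the hand size are unbounded.

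\subsection{Rules of the Game}
Every card has one of $c$ \emph{colors} and a \emph{value} in $\{1,\dots,n\}$. Each color has three copies of value $1$, one copy of value $n$ and two copies of every other value, which gives $N=2cn$ cards. The cards are shuffled, the two players Alice and Bob receive $h$ cards each, and the rest form the deck. In the published game $n=c=h=5$. Each player sees only the partner's hand. The team starts with eight hint tokens. Beginning with Alice, the players alternately make one of three moves.
\begin{itemize}
\item \emph{Hint.} Spend a token, name a color or a value, and point out all matching cards in the partner's hand. Our proofs work whether or not a hint may match no card.
\item \emph{Discard.} If the team has fewer than eight tokens, discard a card face up and regain a token.
\item \emph{Play.} Reveal a card. If it is the next one in the sequence $1,\dots,n$ of its color, it is added to the pile of that color. Otherwise it is lost, and the third such failure ends the game. Completing a pile regains a token, up to the limit of eight.
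\end{itemize}
A card that leaves a hand is replaced from the deck. We think of a hand as $h$ \emph{slots}, with the new card entering the vacated slot. Once the last card has been drawn, each player has one more turn. The team \emph{wins} if it completes all piles.

\subsection{Related Work}
Baffier et al.~\cite{Baffier} proved that their solitaire version of Hanabi is NP-complete, using an unbounded number of colors. To our knowledge, no lower bound beyond NP-hardness has been published for any version of the game. Hanabi is a decentralized partially observable Markov decision process, and finite-horizon planning in such processes is NEXP-complete~\cite{BGIZ}. Abstract games in which all actions are public are studied in~\cite{LZV}. These results do not transfer to Hanabi, since their reductions design the rules. In Hanabi the rules are fixed, the only randomness is one uniform shuffle, and any freedom of choice can be used to send a signal.

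We build on several earlier ideas. We view a game as an interleaving of words into $abab\cdots$. Amarilli and Paperman~\cite{AP} showed that this interleaving problem is NP-hard, and our clock gadget adapts their filter sequences. Our comparison of run lengths was suggested by lower bounds for the Fr\'echet distance in one dimension~\cite{BOS}. The link between one-way communication and graph coloring is due to Witsenhausen~\cite{Wit}; see~\cite{BEHR} for a recent use in an NP-hardness proof. For inapproximability we use probabilistically checkable proofs~\cite{BFL}, routing networks as in~\cite{PS}, an argument from sortedness testing~\cite{EKKRV}, and parallel repetition~\cite{Raz,Hol}. Asadi, Hasegawa and Le Gall~\cite{AHL} use repetition to protect two-prover proofs against a leak whose length is fixed in advance. We have to tolerate a leak that is as long as one prover's entire answer.

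\subsection{Model and Definitions}
A \emph{deal} is an ordering of the $N$ cards. The \emph{record} of a partial game lists its moves and their public outcomes, that is, the cards revealed and the slots pointed out. A \emph{position} consists of $n$, $c$ and $h$, written in unary, and a record that is consistent with at least one deal. As usual, we study arbitrary positions. (The starting positions form a sparse set, so they cannot give an NP-hard problem unless $\mathrm{P}=\mathrm{NP}$~\cite{Mah}.)

A \emph{strategy} selects a move as a function of everything its player has seen. Given a position, the players agree on a pair of strategies. The game then continues on a deal chosen uniformly among those consistent with the record. Thus the earlier moves carry only their literal meaning, as if they had been made by a fixed script. The \emph{value} of the position is the largest winning probability of a pair of strategies. By averaging, randomized strategies do no better. The problem {\sc Hanabi} asks whether the value of a given position is at least a given rational number.

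A \emph{factor} of a word is a contiguous subword, a \emph{run} is a maximal factor of equal letters, and a \emph{double} is a pair of equal adjacent letters.

\subsection{Results and Organization}
Section~\ref{sec_upper} gives the upper bounds. Section~\ref{sec_layout} shows how to reach, by legal play, positions that are described by words. Section~\ref{sec_two} proves NEXP-hardness for two colors, and hence also for the usual five. Section~\ref{sec_gap} proves that with many colors even a rough approximation of the value is NEXP-hard. Since $\mathrm{NP}\neq\mathrm{NEXP}$~\cite{Cook}, neither task has a polynomial-time algorithm, with no unproven assumption. Table~\ref{tab} summarizes the results.

\begin{table}[htb]
\centering
\begin{tabular}{|c||c|c|c|}\hline
Fixed parameter & Question & Complexity & Reference\\ \hline
none & value at least a threshold? & in NEXP & Theorem~\ref{th_upper}\\
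any $h$ & value at least a threshold? & in PSPACE & Theorem~\ref{th_upper}\\ \hline
any $c\geq2$ & value $1$? & NEXP-complete & Theorem~\ref{th_two}\\
none & value $1$, or at most $\varepsilon$? & NEXP-hard & Theorem~\ref{th_gap}\\ \hline
\end{tabular}
\caption{Results for two players. Those of $n,c,h$ that are not fixed are part of the input.}
\label{tab}
\end{table}

\section{Upper Bounds}\label{sec_upper}
Every card that has left a hand has been revealed. Hence the record and the current hands determine all earlier hands, and a strategy is just a function of the record and the partner's current hand. Note also that a game has $O(N)$ turns.

\begin{theorem}\label{th_upper}
{\sc Hanabi} is in NEXP. For every fixed $h$, the value of a position can be computed in polynomial space.
\end{theorem}
\begin{proof}
For each of the at most $N!$ consistent deals, guess the rest of the game. Check that all moves are legal and that a player with the same view always makes the same move. Then count the deals that are won.

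For fixed $h$ we use the common information approach~\cite{NMT}. Let $\rho$ be a record and $S$ a set of pairs of hands. Let $V(\rho,S)$ be the largest number of deals that can be won among those that are consistent with $\rho$ and whose current hands lie in $S$. If the game is over, we compute $V(\rho,S)$ by enumerating deals. Otherwise, the behavior of the next player at $\rho$ is a table $\gamma$ from the partner's hands to legal moves, and
\[V(\rho,S)=\max_\gamma\sum_o V(\rho o,S_{\gamma,o}).\]
Here $o$ ranges over the possible next entries of the record, and $S_{\gamma,o}$ contains the pairs of hands that can result from a pair in $S$ on which $\gamma$ produces $o$. The sets and tables have $N^{O(h)}$ entries, and the recursion has depth $O(N)$.
\end{proof}

\section{From Words to Positions}\label{sec_layout}
Since the deck is shuffled, we cannot encode an instance in its order. We encode it in the hands instead. For each color we write a word with one letter for each missing card of its pile, in increasing order of value. The letter tells who holds the card \emph{openly}, that is, in a slot whose content follows from the record.
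\begin{itemize}
\item For the letter $a$, Alice holds the card openly and no other copy is left. The letter $b$ means the same for Bob.
\item For the \emph{wildcard} $\wild$, each player holds one copy openly.
\item For the \emph{marked} letters $\hat a$ and $\hat b$, Alice (respectively Bob) holds one copy openly. The other copy, called the \emph{spare}, is hidden in a hand or is in the deck.
\end{itemize}
The marked letters are partitioned into \emph{pools}, each contained in one word. A pool has a \emph{quota} for each player, and the two quotas add up to at most its size. The words and pools form a \emph{layout} if the following conditions hold.
\begin{enumerate}[(i)]
\item The total length $M$ of the words is even and at least $4$. Every nonempty word ends with $a$ or $b$, and some nonempty word has no marked letter.
\item Either no word contains two pools, or there are just two pools and they lie in the same word. In the latter case one consists of letters $\hat a$ and has quota $0$ for Alice, and the other consists of letters $\hat b$ and has quota $0$ for Bob.
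\end{enumerate}
We call a card \emph{dead} if a copy of it is already on a pile.

\begin{lemma}\label{lem_layout}
Given a layout, we can construct in polynomial time a position with one color for each word and the following properties.
\begin{enumerate}[(a)]
\item Alice is to move, there are no hint tokens, and the missing and open cards are as described by the words.
\item For each pool, each player has as many \emph{hidden slots} as his or her quota. Independently for each pool, these slots hold a uniformly random sequence of distinct spares of the pool. All remaining slots hold publicly known dead cards.
\item The deck has $M-2$ cards, namely the other spares and a fixed multiset of dead cards, in uniformly random order.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $h=2M+1$ and $n=30M$. We describe a legal game, choosing its deal as we go. Fix a color whose word is nonempty and has no marked letter. It has at least $29M$ cards that will be dead in the final position and are not needed for its pile. We call them \emph{blanks}.

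Each player has one \emph{working slot}, the hidden slots, and \emph{fixed slots} that never change. The fixed slots are dealt the open cards, padded with blanks. The hidden slots are dealt blanks. The deal is chosen so that a working slot always receives the card that is needed there next.

First, the players build the piles from their working slots. This takes $cn-M$ turns, an even number, and leaves eight tokens. Each player then gives a hint, which leaves six. Next come \emph{rounds} of two turns, in which one player hints and the other discards. Such a round is legal in either order and preserves the number of tokens. If we only need the hint, the discard is a blank from the working slot. If we only need the discard, the hint names the color of a card in a fixed slot. We use rounds for four tasks, in this order.
\begin{enumerate}
\item Hint the color and the value of every card in a fixed slot.
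\item Discard, through the working slots, the second copies of the cards with letter $a$ or $b$, and all dead cards that have no other use in this proof.
\item Discard the blank in each hidden slot, and draw a spare of the intended pool.
\item Hint the color of every hidden card. If two pools share a word, also hint to each player the values of the marked cards that this player holds openly.
\end{enumerate}
The last cards to enter the working slots are the two blanks of value $1$. Four hints identify them, and two repeated color hints use up the tokens. In task~2 we leave just enough blanks for the deck to end with $M-2$ cards. This is possible, since there are at most $M-2$ spares and we use at most $6h+3M+2\leq 29M$ blanks outside task~2.

The record determines every card except those in the hidden slots and in the deck. The cards that are unaccounted for are the spares and some blanks. By task~4, each hidden slot must hold a spare of its intended pool. Conversely, every such filling gives the same outcome for all hints from task~3 on, and the record says nothing about the order of the deck. All fillings therefore correspond to equally many deals, which proves (b) and (c).
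\end{proof}

\begin{observation}\label{obs_tight}
A game that is won from such a position contains no further discard or failed play. In particular, no hint can be given until a further pile is completed.
\end{observation}
\begin{proof}
Every move other than a hint draws a card while the deck lasts, and only two turns follow the last draw. So at most $M$ such moves remain, and $M$ cards are missing.
\end{proof}

\section{NEXP-Hardness (Two Colors)}\label{sec_two}

\begin{theorem}\label{th_two}
For every fixed $c\geq2$, it is NEXP-complete to decide whether a two-player position with $c$ colors has value $1$. Here $n$ and $h$ are part of the input.
\end{theorem}

We use two colors, red and green. Any further colors get the empty word. The reduction is from {\sc Succinct 3-Coloring}: given a circuit that computes the adjacency relation of a simple graph on $\{0,1\}^k$, decide whether the graph is 3-colorable. This problem is NEXP-complete~\cite{PY}.

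The idea is as follows. Alice sees a vertex $u$ in Bob's hand, and Bob sees an edge $(v_0,v_1)$ in Alice's hand. Alice can open the game in three ways. Then Bob must make a move that commits him to the claim ``$u\neq v_0$'' or to the claim ``$u\neq v_1$''. He can always be right exactly when Alice's openings form a proper coloring. After his move the players can communicate freely, but they can finish the piles only if the claim is true or one of the hands is not a valid encoding.

\medskip\noindent\textbf{Encoding.}
Using one variable for each input and each gate of the circuit, construct a CNF formula $\varphi(y_1,\dots,y_m)$ such that $(v_0,v_1)\in\{0,1\}^{2k}$ is the beginning of a satisfying assignment if and only if it is an edge. Take further variables $x_1,\dots,x_m$, the first $k$ of which describe $u$.

There are two pools. The first has a letter $\hat a$ for each of the $2m$ literals over $x$, and Bob's quota is $m$. The second has a letter $\hat b$ for each of the $2m$ literals over $y$, and Alice's quota is $m$. The other two quotas are $0$. A \emph{term} is a set of literals, and it is \emph{held} if all of its spares are in hidden slots. For $\beta\in\{0,1\}$, let $F_\beta$ consist of the following terms:
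\begin{itemize}
\item $\{x_i,\neg x_i\}$ and $\{y_i,\neg y_i\}$, for $i\leq m$;
\item for each clause of $\varphi$, the set of the negations of its literals;
\item $\{x_i,\neg y_{\beta k+i}\}$ and $\{\neg x_i,y_{\beta k+i}\}$, for $i\leq k$.
\end{itemize}
If no term of the first kind is held, then both sets of hidden cards are truth assignments. This gives the following.

\begin{observation}\label{obs_terms}
No term of $F_\beta$ is held if and only if Bob's hidden cards form an assignment that describes a vertex $u$, Alice's form a satisfying assignment of $\varphi$ that describes an edge $(v_0,v_1)$, and $u=v_\beta$.
\end{observation}

\noindent\textbf{The red word.}
The red word contains a \emph{lock} $\Lambda$ and a \emph{test} $\Theta$, surrounded by wildcards:
\[
R=abaa\;\wild^{L_1}\,\Lambda\;\wild^{L_2}\,\Theta\;\wild^{L_3}\,b,\qquad
\Lambda=aa\,b^{10}\,aa,\qquad
\Theta=aa\,b^8\,\bigl(aa\hat aaaa\;bb\hat bbbb\bigr)^{2m}\,aa.
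\]
The $i$-th letter $\hat a$ stands for the $i$-th literal over $x$, and the $i$-th letter $\hat b$ for the $i$-th literal over $y$.

\medskip\noindent\textbf{The green word.}
For a term $\tau$, let $p_i=4$ if $\tau$ contains the $i$-th literal over $x$, and $p_i=6$ otherwise. Define $q_i$ in the same way for $y$. The \emph{term gadget} is
\[T_\tau=a^8\,b^{p_1}a^{q_1}\cdots b^{p_{2m}}a^{q_{2m}}\,b^4,\]
and the green word is
\[
G=ababbb\;G_0\,G_1\,b^{Z_2},\qquad
G_\beta=a^{10}\,b^Ka^K\,b^4\,\Bigl(\prod_{\tau\in F_\beta}T_\tau\Bigr)\,b^{Z_1}.
\]
We call the run $a^{10}$ at the start of $G_\beta$ \emph{key} $\beta$.

\medskip\noindent\textbf{Lengths.}
We choose the lengths in the following order. Let $K=2m^2+12$. Let $L_2$ be four times the larger of the lengths of $G_0$ and $G_1$ without their suffix $b^{Z_1}$. Let $Z_1=2(|\Lambda|+L_2+|\Theta|)$. Let $V$ be the factor of $G$ that starts at its sixth letter and ends just before the last letter of $G_0$, and let $L_1$ be the number of doubles in $V$. Let $Z_2=Z_1+2L_1+8$. Finally, choose $L_3\in\{|G|+1,|G|+2\}$ so that $M$ is even.

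After the prefix $ababbb$, all runs of $G$ have even length at least $4$. The only runs of length $10$ are the keys, and the only runs of length $8$ are those that start a term gadget. The word $V$ has even length, and it begins and ends with $b$. So it has an odd number of adjacent pairs and an even number of letter changes, and hence $L_1$ is odd.

We apply Lemma~\ref{lem_layout} to this layout, and number the turns from the resulting position.

\begin{lemma}\label{lem_open}
In a won game, the colors played in the first nine turns are
\[\mathtt{RRGGGG\,RGR},\qquad \mathtt{GGRRGG\,RGR}\qquad\text{or}\qquad \mathtt{GGGGRR\,RGR}.\]
Alice can choose any of these openings. In each of Bob's first four turns, all moves but one lose on every deal.
\end{lemma}
\begin{proof}
By Observation~\ref{obs_tight}, each of these turns is a successful play. Let $(i,j)$ count the red and green cards played. Suppose that $i\in\{0,2\}$, $j\in\{0,2,4\}$ and $(i,j)\neq(2,4)$, so that Alice is to move. If she plays the third red card, then $j<4$ and Bob holds neither playable card. So she must start one of the initial factors $ab$, and Bob can finish it. His only alternative arises at $(1,4)$, where he can play the fifth green card. But then Alice holds neither playable card. Thus the game reaches $(2,4)$ in one of three ways. From there, the only possible plays are red, green, red.
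\end{proof}

In turn 10 Bob can play the first wildcard or the first letter of $V$. We say that he \emph{chooses} $\beta=0$ in the first case and $\beta=1$ in the second.

\begin{lemma}\label{lem_win}
There are strategies for the turns after turn 10 that win whenever Bob has chosen $\beta$ and some term of $F_\beta$ is held.
\end{lemma}
\begin{proof}
We say that the players \emph{hurry} if the player to move plays the next green card when he or she holds it, and a wildcard otherwise. This uses at most one wildcard per green card.

If $\beta=0$, the players play all $L_1$ wildcards. If $\beta=1$, they hurry through $V$, which uses one wildcard per double and hence also all $L_1$ wildcards. In both cases Alice is now to move, $\Lambda$ is next in red, and exactly one green $b$ is left before key $\beta$. Alice plays the first card of $\Lambda$. Then each pair of turns (Bob's, then Alice's) plays one red and one green card. This matches the remaining red letters $ab^{10}aa$ with the green letters $ba^{10}bb$.

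Now the players talk. For each of the $K-2$ remaining cards of the run $b^K$, Bob either plays it at once or first spends one turn on a wildcard, while Alice plays only wildcards. This sends $K-2\geq m\lceil\log_2 2m\rceil$ bits, which is enough to tell Alice the content of each of her hidden slots. Alice does the same for Bob during the run $a^K$.

Both players now know the first held term $\tau\in F_\beta$. They hurry until exactly one green card is left before $T_\tau$. Since the lock they have used at most three wildcards per green card, so $L_2$ wildcards are enough. They play the rest of these wildcards. An odd number of cards has now been played in each color, so Alice is to move.

She plays the first card of $\Theta$, and again each pair of turns plays one red and one green card. There is one exception for each literal of $\tau$, in which a pair of turns plays two red cards. For a letter $\hat a$, Bob plays its spare and Alice plays the following $a$. For a letter $\hat b$, Bob plays the preceding $b$ and Alice plays the spare. The six red cards of a literal are thus matched with four green cards if the literal is in $\tau$, and with six otherwise. This is exactly what $T_\tau$ provides.

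Finally, the players hurry through the rest of $G$ and play the remaining wildcards. The last red card is due in turn $M$, which is Bob's.
\end{proof}

For the converse we show that the lock and the test can only be matched in this way. A \emph{segment} of $\Lambda$ or $\Theta$ is a maximal factor whose cards are held openly by the same player. It is \emph{inner} if it is neither the first nor the last one. In a given game, a segment is \emph{shortened} if it has a marked card that is played by the other player. Its \emph{weight} is $4$ in that case, and is its length otherwise. A \emph{gap} is the factor of $G$ that is played between two consecutive red cards.

\begin{lemma}\label{lem_rigid}
Suppose that a game begins as in Lemma~\ref{lem_open} and that every turn up to the end of $\Theta$ is a successful play. Then every gap between turn 9 and the end of $\Theta$ has length at most $2$. The green letters played between the first and last cards of $\Lambda$ consist of $b$ or $bb$, then one complete run of $G$ for each inner segment, and then $b$ or $bb$. The length of each of these runs is the weight of its segment. The same holds for $\Theta$.
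\end{lemma}
\begin{proof}
The players alternate, so the letters of a gap alternate. From its sixth letter on, $G$ contains neither $aba$ nor $bab$. Hence gaps have length at most $2$, and the possibilities are as follows.
\[
\begin{array}{c|cccc}
\text{red cards played by}&\text{Alice, Alice}&\text{Bob, Bob}&\text{Alice, Bob}&\text{Bob, Alice}\\ \hline
\text{gap}&b&a&\text{empty or }ba&\text{empty or }ab
\end{array}
\]
Consider a segment of Alice with weight $\ell$; Bob's segments are symmetric. If it is not shortened, the gaps inside it spell $b^{\ell-1}$. If it is shortened, they are, in order: $b$, empty or $ba$, empty or $ab$, $b$, and $b$. A nonempty choice would give $G$ a run $a$ or $aa$ after its sixth letter. So the gaps again spell $b^3=b^{\ell-1}$.

A gap between two segments either is empty or extends the green letters on each side by one equal letter. Therefore an inner segment of weight $\ell$ corresponds to a complete run of $G$ of length $\ell-1$, $\ell$ or $\ell+1$. Both $\ell$ and the length of the run are even, so they are equal. Each outer segment $aa$ gives $b$ or $bb$.
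\end{proof}

A deal is \emph{tame} if the $2m$ spares in the deck are at its bottom.

\begin{lemma}\label{lem_lose}
If a game on a tame deal is won and Bob chooses $\beta$ in it, then some term of $F_\beta$ is held.
\end{lemma}
\begin{proof}
Until a pile is completed, every turn is a successful play, so after turn 9 at most two green cards are played in a row. By the choice of $Z_2$, the test is finished before the green pile is. Hence Lemma~\ref{lem_rigid} applies. Moreover, when the last card of $\Theta$ is played, the deck still has at least $L_3\geq2m$ cards, so no spare has been drawn.

By Lemma~\ref{lem_rigid}, the lock is matched with one of the keys. We claim that it is key $\beta$. If $\beta=1$, the green card just before key $0$ was played in turn 10, before $\Lambda$ began, which rules out key $0$. If $\beta=0$, Alice must play a second wildcard in turn 11, because the next green card is Bob's. To use key $1$, the players would have to play all of $V$, except possibly its last letter, before $\Lambda$ begins. This factor has at least $L_1-1$ doubles, and each needs a wildcard between its two cards. Only $L_1-2$ wildcards are left, which proves the claim.

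By Lemma~\ref{lem_rigid} again, the segment $b^8$ of $\Theta$ is matched with the first run of a gadget $T_\tau$ that comes after key $\beta$. Fewer than $Z_1$ green cards are played from the start of $\Lambda$ to the end of $\Theta$. So this gadget lies in $G_\beta$, that is, $\tau\in F_\beta$. The segment of each literal of $\tau$ is matched with a run of length $4$ and is therefore shortened. Thus its spare was played, and it must have come from a hidden slot.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th_two}]
Membership follows from Theorem~\ref{th_upper}, and the construction takes polynomial time. Suppose that the graph has a proper coloring $\chi$, whose colors we identify with the three openings. If Alice sees an assignment that describes $u$, she chooses the opening $\chi(u)$. If Bob sees a satisfying assignment that describes $(v_0,v_1)$, he chooses a $\beta$ for which $\chi(v_\beta)$ differs from the opening. In all other cases they choose arbitrarily. By Observation~\ref{obs_terms} and Lemma~\ref{lem_win}, they win on every deal.

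Conversely, suppose that a pair of strategies wins on every deal. We may assume that the graph has an edge. For each vertex $u$, fix one filling of Bob's hidden slots that describes $u$. For each edge $e=(v_0,v_1)$, fix one filling of Alice's hidden slots that satisfies $\varphi$ and describes $e$. Combine them into a tame deal $\Delta(u,e)$, always with the same order of the dead cards.

During the first ten turns on $\Delta(u,e)$, Alice's view depends only on $u$ and the record, and Bob's only on $e$ and the record. Bob's first four moves are forced by Lemma~\ref{lem_open}. Hence the opening depends only on $u$, and we call it $\chi(u)$. Suppose that $\chi(v_0)=\chi(v_1)$ for an edge $e=(v_0,v_1)$. Then Bob chooses the same $\beta$ on $\Delta(v_0,e)$ and on $\Delta(v_1,e)$. But no term of $F_\beta$ is held in $\Delta(v_\beta,e)$, which contradicts Lemma~\ref{lem_lose}. So $\chi$ is a proper 3-coloring.
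\end{proof}

\noindent\textbf{Remark.} The optimal expected score of a position is $cn$ if and only if its value is $1$. Hence computing the optimal expected score exactly is also NEXP-hard for every fixed $c\geq2$.

\section{Inapproximability (Multiple Colors)}\label{sec_gap}
In the previous section, a wrong claim is punished on only a tiny fraction of the deals. We now show that the difficulty of the game is not confined to rare deals.

\begin{theorem}\label{th_gap}
For every fixed $\varepsilon\in(0,1)$, it is NEXP-hard to distinguish two-player positions of value $1$ from those of value at most $\varepsilon$. Here $n$, $c$ and $h$ are part of the input.
\end{theorem}

We simulate a two-prover proof system, which raises three difficulties. First, the questions must be correlated, although they come from a uniform shuffle. We deal all but one card of a pool to the two players, so that each of them almost knows what the other sees. Second, Alice cannot hide her answer from Bob. We let chance select her answer, and allow her a message that is just long enough to adapt the proof to it. Third, the cards must carry out the verification without giving the players any further chance to signal before Bob has answered.

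Fix a language in NEXP and an input. In this section, ``polynomial'' refers to the length of this input. We use three published results.
\begin{itemize}
\item \emph{Checkable proofs}~\cite{BFL} (see also~\cite[Chapter 11]{AB}). There is a polynomial-time verifier that uses a random string $\rho$ to compute polynomially many addresses in an exponentially long proof, reads these bits, and decides. For a yes-instance some proof is always accepted. For a no-instance every proof is rejected with probability at least $1/2$.
\item \emph{Routing}~\cite{Benes}. Every permutation of the cube $\{0,1\}^D$ is a product of $2D-1$ \emph{layers}, where layer $l$ exchanges the endpoints of some of the edges in direction $\min(l,2D-l)$.
\item \emph{Parallel repetition}~\cite{Raz,Hol}. Suppose that two provers who cannot communicate win a one-round game with probability at most $1-\delta$, and that their answers have $\sigma$ bits in total. Then they win $k$ independent copies simultaneously with probability at most $(1-\delta^3/6000)^{k/\sigma}$.
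\end{itemize}

\subsection{A proof system for shuffled cards}
We first move the verification to the edges of a cube, using standard techniques.

\begin{lemma}\label{lem_cube}
In polynomial time we can compute polynomially bounded integers $D,\lambda,p$ and a circuit that, given an edge of the cube $\{0,1\}^D$, tests the $\lambda$-bit labels of its two endpoints. For a yes-instance, some labeling passes the test on every edge. For a no-instance, every labeling fails on at least $2^D/p$ edges.
\end{lemma}
\begin{proof}
By repeating queries, assume that the verifier reads $t$ bits, where $t$ is a power of two. The nodes of the cube are the pairs $w=(\rho,j)$ with $0\leq j<t$. We also regard them as the integers $0,\dots,Q-1$, where $Q=2^D$. Let $A(w)$ be the address of query $j$ on the random string $\rho$.

The label of $w$ contains a \emph{core}, which consists of a node $\pi(w)$ and two bits $x(w)$ and $y(w)$. In the intended labeling, $x(w)$ is the proof bit at $A(w)$, the permutation $\pi$ lists the nodes by nondecreasing address, and $y(w)=x(\pi(w))$. Put $f(w)=(A(\pi(w)),y(w))$. We order such pairs partially: $(\alpha,y)\preceq(\alpha',y')$ if $\alpha<\alpha'$ or the pairs are equal. Node $w=(\rho,j)$ reads $J=t+1+D$ cores and makes the following checks.
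\begin{enumerate}[(1)]
\item It reads $(\rho,(j+i)\bmod t)$ for $0\leq i<t$, and checks that the verifier accepts their bits $x$.
\item It reads $\pi(w)$, and checks that $y(w)=x(\pi(w))$.
\item It reads $(w+2^i)\bmod Q$ for $0\leq i<D$, and checks that $f(w)\preceq f(w+2^i)$ if $w+2^i<Q$.
\end{enumerate}

In the intended labeling each of the $J$ reads is a permutation of the nodes, so we implement it by routing. A \emph{packet} is a node name together with a core. For each read, the label of $w$ contains packets number $0,\dots,2D-1$. The test of an edge checks, for each read and each layer $l$ in the direction of the edge, that the two packets number $l$ are the two packets number $l-1$ in some order. It also checks three things for each endpoint: its first packets consist of its own name and core, its last packets carry the names of the nodes it reads, and the cores in these last packets satisfy (1)--(3). For a yes-instance, all tests can be passed.

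Now consider a no-instance and a labeling that fails on $E$ edges. For each read, follow the packets through the layers, using a consistent exchange on passing edges and no exchange on failing ones. This gives $Q$ trajectories, with distinct starting nodes and distinct final nodes. Every edge occurs in at most two layers, so at most $4E$ trajectories meet a failing edge. Call a node \emph{good} if none of the $J$ trajectories that end there meets one. At most $B=4JE$ nodes are not good. A good node satisfies (1)--(3) with the true cores, and $\pi$ is injective on the good nodes.

Call a pair $w<w'$ a \emph{conflict} if $f(w)\not\preceq f(w')$, and call $w'-w$ its length. There are at most $B$ conflicts of each length $2^i$. By binary expansion and transitivity, there are at most $DB$ conflicts of any given length. Call a node \emph{heavy} if, for some $0\leq i\leq D$, it lies in at least $2^i/4$ conflicts of length at most $2^i$. There are at most $2^iDB$ such conflicts, so at most $8D(D+1)B$ nodes are heavy in total.

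Every conflict has a heavy endpoint. Indeed, let its length be $\ell$, with $2^{i-1}<\ell\leq2^i$. By transitivity, each node between its endpoints is in conflict with one of them. Counting the conflict itself, one endpoint lies in at least $(\ell+1)/2>2^i/4$ conflicts of length at most $2^i$.

Let $U$ be the set of good nodes that are not heavy. It contains no conflict, so the pairs $f(w)$ with $w\in U$ never give two different bits to the same address. Extend them to a proof. By (2), this proof agrees with $x$ on $\pi(U)$, a set of size $|U|$. By (1), the verifier accepts it on every $\rho$ whose $t$ nodes are good and lie in $\pi(U)$. At least $Q/(2t)$ strings $\rho$ lead to rejection, so
\[Q/(2t)\leq 2B+8D(D+1)B.\]
Since $B=4JE$, this gives $E\geq Q/p$ for a polynomially bounded $p$.
\end{proof}

\noindent\textbf{Cubes of hands.}
Let $d=4D$ and consider the $d$-subsets of $\{1,\dots,2d+1\}$. A set \emph{splits} the pair $\{2i-1,2i\}$ if it contains exactly one of its elements, and it is \emph{rich} if it splits at least $D$ of these $d$ pairs. A random $d$-subset splits $d(d+1)/(2d+1)\geq2D$ pairs on average, and never more than $4D$. So at least a third of the $d$-subsets are rich. Varying the chosen elements in the first $D$ split pairs partitions the rich sets into copies of the cube $\{0,1\}^D$. We apply the tests of Lemma~\ref{lem_cube} in every copy. Note that the union of two adjacent sets has $d+1$ elements.

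We store a label as a \emph{string} $(z_0,\dots,z_\lambda)$, which represents $(z_0\oplus z_1,\dots,z_0\oplus z_\lambda)$. Thus complementing a string does not change its label.

\medskip\noindent\textbf{The silent game.}
A referee picks a $(d+1)$-subset $S$, a $d$-subset $X\subset S$ and an index $s\in\{0,\dots,\lambda\}$, all uniformly. Alice receives $(X,s)$ and answers with a bit. Bob receives $S$ and answers with a $(d+1)$-subset $S'$ and a string for each $d$-subset of $S'$. They cannot communicate. The referee accepts if $X\subset S'$, the strings pass the tests of all cube edges between subsets of $S'$, and Alice's bit is bit $s$ of the string for $X$. This decision does not depend on $S$, and for each answer of Bob at most one answer of Alice is accepted.

\begin{lemma}\label{lem_silent}
For a yes-instance, the silent game can be won with certainty. For a no-instance, every pair of strategies loses with probability at least $\delta=1/(3p(d+1)^3(\lambda+1))$.
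\end{lemma}
\begin{proof}
For a yes-instance, the players fix strings for all $d$-subsets that pass all tests, and answer accordingly with $S'=S$. For a no-instance, Alice's strategy defines a string for every $d$-subset. Let $C=\binom{2d+1}{d}=\binom{2d+1}{d+1}$. Her strings fail on at least $C/(3p)$ cube edges. A set $S$ contains at most $(d+1)^2$ edges, so it contains a failing one with probability at least $1/(3p(d+1)^2)$. For such an $S$, Bob's answer has $S'\neq S$, or fails a test, or differs from Alice's strings. In each case it is rejected for at least one of the $(d+1)(\lambda+1)$ possible pairs $(X,s)$.
\end{proof}

By parallel repetition, there is a polynomially bounded even $k$ such that, for a no-instance, $k$ independent copies of the silent game are won with probability at most $\omega=(\varepsilon/8)^2$. Let $u$ be the least integer with $\binom{2u}{u}\geq2^k$. Then $\binom{2u}{u}\leq4\cdot2^k$.

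\medskip\noindent\textbf{The public game.}
The referee draws questions $q$ for Alice and $q'$ for Bob for $k$ copies of the silent game. He also draws a uniform $r\in\{0,1\}^k$. Alice sees $q$ and $r$, and sends one of $\binom{2u}{u}$ messages. Bob sees $q'$ and the message, and answers all $k$ copies. The players win if every copy accepts when $r$ is taken as Alice's answers.

\begin{lemma}\label{lem_public}
For a yes-instance, the public game can be won with certainty. For a no-instance, it is won with probability at most $\varepsilon/2$.
\end{lemma}
\begin{proof}
For a yes-instance, Alice sends the set of copies in which $r$ differs from her answer in a perfect strategy for the silent game. Bob follows that strategy, but complements all his strings in those copies.

For a no-instance, let $R(q,\mu)$ be the set of those $r$ for which Alice sends $\mu$. Let $\mathcal E_\mu$ be the event, over $(q,q')$, that some $r\in R(q,\mu)$ is accepted together with Bob's answer to $(q',\mu)$. At most one $r$ is accepted with this answer, so the winning probability is $2^{-k}\sum_\mu\Pr[\mathcal E_\mu]$.

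Let $\theta=1/(2\sqrt\omega)$. For each $q$, at most $2^k/\theta$ messages have $|R(q,\mu)|>\theta$. These cases contribute at most $1/\theta$ to the winning probability. For the other cases, fix $\mu$ and consider the following strategies for the $k$ silent games: Alice answers with a random element of $R(q,\mu)$, if there is one, and Bob answers as if he had received $\mu$. They win with probability at most $\omega$, and therefore
\[\Pr[\mathcal E_\mu\text{ and }|R(q,\mu)|\leq\theta]\leq\theta\omega.\]
There are at most $4\cdot2^k$ messages, so the total is at most $1/\theta+4\theta\omega=4\sqrt\omega=\varepsilon/2$.
\end{proof}

\subsection{Playing the proof system}
We now build a layout that simulates the public game. It has one \emph{clock} word and many other words, which we call \emph{guests}.

\medskip\noindent\textbf{Pools.}
Each of the $k$ copies gets two pools of letters $\hat a$. The first has $2d+1$ cards, and both quotas are $d$. Bob's hidden cards from this pool form $X$, and the complement of Alice's forms $S$. The second has one card for each pair of an index $s$ and a bit. Bob's quota is $1$ and Alice's is $0$, and Bob's card determines $s$ and the bit of $r$ for this copy. Thus Alice sees $(q,r)$ and Bob sees $q'$, with the correct joint distribution.

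\medskip\noindent\textbf{Clauses.}
We use \emph{answer variables} for the bits of Bob's answer, a variable $z_e$ for each pool card $e$, and auxiliary variables for the gates of a circuit. With them we write a CNF formula $\Phi$ that can be satisfied by a choice of the auxiliary variables if and only if two conditions hold. First, the true variables $z_e$ select exactly Bob's quota from each pool. Second, the answer wins the public game for the $(q,r)$ that this selection describes. This is possible because the referee's decision does not depend on $q'$. We assume that no clause repeats a variable.

For each pool card $e$ we add the clause $C_e=(\neg z_e\vee\text{``Bob holds the spare of $e$''})$, which we count as having two literals. We fix an order of all clauses, and write $|C|$ for the number of literals of $C$.

\medskip\noindent\textbf{Blocks.}
Give distinct \emph{names} in $\{a,b\}^{\ell-1}$, for a suitable $\ell$, to the variables, the clauses and two symbols $\mathrm{hint}$ and $\mathrm{end}$. The \emph{block} with name $\nu$ and \emph{flag} $f\in\{a,b,\wild,\hat a\}$ is the word
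\[[\nu,f]=b^{\ell+2}\;\nu f\;b\;a^{\ell+1}.\]

\noindent\textbf{Guests.}
There are four kinds of guests. Clause blocks always appear in the fixed order.
\begin{itemize}
\item There are two \emph{signal guests}, each equal to $a^u\,[\mathrm{end},a]$.
\item There is a guest for each variable $z$ and each truth value. It begins with $[z,a]$ and ends with $[\mathrm{end},a]$. In between, for each clause $C$ that contains $z$, it has the block $[C,\wild]$ if this truth value satisfies $C$, and $[C,a]$ otherwise.
\item There is a guest for each pool. It has a block $[C_e,\hat a]$ for each card $e$ of the pool, whose marked letter is $e$, and it ends with $[\mathrm{end},a]$.
\item There are $k(d+1)$ \emph{messengers}, one for each hidden slot of Bob, each equal to $[\mathrm{hint},a]$.
\end{itemize}
The number $g$ of guests is even.

\medskip\noindent\textbf{Schedule.}
The \emph{schedule} $W\in\{a,b\}^*$ is the concatenation of six parts:
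\begin{enumerate}
\item $a^{2u}$;
\item $[z,a]$ for each answer variable $z$;
\item $[\mathrm{hint},a]\,a$ for each messenger;
\item $[z,a]$ for each other variable $z$;
\item $[C,b]\,[C,a]^{|C|-1}$ for each clause $C$;
\item $[z,a]$ for each variable $z$; then, for each clause $C$, one copy of $[C,a]$ per variable of $C$; and finally $[\mathrm{end},a]\,a$ for each guest that is not a messenger.
\end{enumerate}
Let $T=|W|$. For each name, $W$ has as many blocks as all guests together. It also has one extra letter per guest. Hence the guests have total length $T-g$.

\medskip\noindent\textbf{Clock.}
The clock is obtained from $W$ by replacing each $a$ with $abb$ and each $b$ with $aab$, and then appending $(ab)^Z$, where $Z=\lceil4T^2/\varepsilon\rceil$. The total length $M=4T+2Z-g$ is even, so we have a layout of polynomial size, and we apply Lemma~\ref{lem_layout}. A turn is \emph{free} if it does not play a clock card.

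\begin{lemma}\label{lem_clock}
A won game has exactly $T$ free turns, one inside each double of the clock. They occur among the first $4T$ turns, and the players who take them spell $W$.
\end{lemma}
\begin{proof}
The clock has $T$ doubles, namely $bb$ for each $a$ of $W$ and $aa$ for each $b$. The other player must take a free turn between the two cards of a double. By Observation~\ref{obs_tight}, a free turn either plays one of the $T-g$ guest cards or gives a hint. Before the clock is complete, at most $g$ tokens become available. So there are at most $T$ free turns in this period, and each double receives exactly one. These turns play all guest cards, so the game ends with the clock.
\end{proof}

\begin{lemma}\label{lem_block}
In a won game, the free turns are used as follows. Part~1 plays the prefixes $a^u$ of the two signal guests. Each block of $W$ plays one complete block of a single guest, and the two blocks have the same name. Each remaining letter of $W$ is a hint by Alice.
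\end{lemma}
\begin{proof}
During Part~1 there is no token, and the only guest cards that Alice can reach are the $2u$ cards of these prefixes. We continue by induction. The invariant is that, when a block of $W$ begins, there is no token and every unfinished guest is at the start of a block.

All blocks have the same length. So no guest can finish its block before the last turn of the current block of $W$, and all of these turns play guest cards. Bob has at most $2\ell+3$ of them, and he must play $\ell+2$ cards of a guest before Alice can play in it. Hence all of Alice's turns go to one guest. The last $\ell+1$ turns are hers, so she plays $\ell+1$ consecutive cards of its block. The factor $\nu f$ has only $\ell$ letters and lies between two letters $b$. So these cards are the suffix $a^{\ell+1}$. The guest has therefore completed its block, which accounts for all the turns. Names contain only the letters $a$ and $b$, so the names agree.

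The guest is now finished if and only if the name is $\mathrm{hint}$ or $\mathrm{end}$. In that case one token is gained and $W$ continues with an extra letter $a$. Every unfinished guest needs a card of Bob next, so Alice must spend the token. This restores the invariant.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th_gap}]
Consider a yes-instance. The players play the clock and take the free turns as in Lemma~\ref{lem_clock}, and they follow a perfect strategy for the public game. In Part~1, Alice sends her message by choosing one of the $\binom{2u}{u}$ interleavings of the signal guests. From then on, Bob selects a guest for each block of $W$ by playing its first card, and Alice follows him.

In Part~2 he selects the truth values that spell his answer. In Part~3 Alice hints the value of each of his hidden cards. Their colors are public, so he now knows them. In Part~4 he selects truth values for which the variables $z_e$ describe his hidden cards and $\Phi$ is satisfied. In Part~5, he selects for $[C,b]$ the guest of a true literal of $C$. He can play its flag, since it is a wildcard or a marked card whose spare he holds. The guests of the other literals of $C$ take the blocks $[C,a]$, in which Alice plays her open copy of the flag. In Part~6, the guests of the unselected truth values catch up and all guests are finished, with arbitrary hints. The clock ends with at least two consecutive plays, so it is completed in time. The position has value $1$.

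Now consider a no-instance and any pair of strategies. The deck has at least $2Z$ cards, of which at most $T$ are spares. So the probability that a spare is among its top $4T$ cards is at most $4T^2/(2Z)\leq\varepsilon/2$. Condition on any sequence of $4T$ dead cards at the top, and on the relative order of each player's hidden cards within each pool. This information is independent of $(q,r,q')$. During the first $4T$ turns, Alice's view now depends only on $(q,r)$ and the record, and Bob's only on $q'$ and the record.

By Lemmas~\ref{lem_clock} and~\ref{lem_block}, a won game involves only two kinds of choices up to the end of Part~2: Alice's interleaving in Part~1 and Bob's truth values in Part~2. Every other move in this period plays a prescribed open card from a prescribed slot. We use this to define strategies for the public game. On $(q,r)$, Alice sends the interleaving that she would produce if Bob made his prescribed moves. On $q'$ and a message, Bob answers with the truth values that he would select after this interleaving if Alice made her prescribed moves. A player who would deviate from this pattern uses an arbitrary default.

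Suppose that the Hanabi game is won. Then this message and this answer are the ones that actually occur in it. By Lemma~\ref{lem_block}, exactly one guest of each variable moves before Part~6. This defines a truth assignment that extends Bob's answer. In each block $[C,b]$ of Part~5, Bob plays the flag of a block named $C$. Either this flag is a wildcard, and the assignment satisfies $C$, or $C=C_e$ and Bob holds the spare of $e$. No spare has been drawn, so in the latter case it is one of his hidden cards.

Thus $\Phi$ is satisfied, and $z_e$ is true only for hidden cards of Bob. Since $\Phi$ enforces the quotas, the variables $z_e$ describe exactly his hidden cards. Hence his answer wins the public game. By Lemma~\ref{lem_public}, this has conditional probability at most $\varepsilon/2$. The value of the position is therefore at most $\varepsilon$.
\end{proof}

The theorem also limits agents of polynomial size, such as neural networks of polynomial precision, however long they are trained on the position at hand.

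\begin{corollary}
Fix $\varepsilon\in(0,1)$ and a polynomial $P$. Unless $\mathrm{NEXP}=\mathrm{MA}$, there are positions of value $1$ (with $n$, $c$ and $h$ unrestricted) on which every pair of strategies computed by circuits of size $P(N)$ wins with probability less than $\varepsilon$.
\end{corollary}
\begin{proof}
Otherwise every language in NEXP has the following Merlin--Arthur protocol. Apply the reduction of Theorem~\ref{th_gap} with $\varepsilon/2$. Merlin sends two circuits. Arthur samples deals as described in Lemma~\ref{lem_layout} and simulates the game, counting an illegal move as a loss. A constant number of samples distinguishes a winning probability of at least $\varepsilon$ from one of at most $\varepsilon/2$.
\end{proof}

\section{Conclusions}
We have shown that generalized two-player Hanabi, under its official rules, is NEXP-complete. If the players knew the deal, a winning sequence of moves would be a short certificate and the problem would be in NP. Hidden information therefore makes the game provably harder.

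Some questions remain. Is it NEXP-hard to approximate the value when the number of colors is fixed? Our hardness proofs use large hands, and by Theorem~\ref{th_upper} the hands must grow unless $\mathrm{PSPACE}=\mathrm{NEXP}$. Is the game PSPACE-complete with the official hand size of five?

\begin{thebibliography}{99}
\small
\bibitem{AP} A.~Amarilli and C.~Paperman. Topological sorting with regular constraints. In \emph{ICALP}, 2018. arXiv:1707.04310.
\bibitem{AB} S.~Arora and B.~Barak. \emph{Computational Complexity: A Modern Approach}. Cambridge University Press, 2009.
\bibitem{AHL} V.~R. Asadi, A.~Hasegawa, and F.~Le Gall. Multi-prover interactive proof systems with leakage. arXiv:2605.09872, 2026.
\bibitem{BFL} L.~Babai, L.~Fortnow, and C.~Lund. Non-deterministic exponential time has two-prover interactive protocols. \emph{Computational Complexity}, 1:3--40, 1991.
\bibitem{Baffier} J.-F. Baffier, M.-K. Chiu, Y.~Diez, M.~Korman, V.~Mitsou, A.~van Renssen, M.~Roeloffzen, and Y.~Uno. Hanabi is NP-complete, even for cheaters who look at their cards. In \emph{FUN}, 2016. arXiv:1603.01911. Journal version in \emph{Theoretical Computer Science}, 675:43--55, 2017.
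\bibitem{Bard} N.~Bard et al. The Hanabi challenge: A new frontier for AI research. \emph{Artificial Intelligence}, 280, 2020.
\bibitem{BEHR} M.~Bedaywi, S.~Emmons, N.~Haghtalab, and S.~Russell. Computationally efficient collaborative communication via regularity-based coarsening. arXiv:2608.05327, 2026.
\bibitem{Benes} V.~E. Bene\v{s}. \emph{Mathematical Theory of Connecting Networks and Telephone Traffic}. Academic Press, 1965.
\bibitem{BGIZ} D.~S. Bernstein, R.~Givan, N.~Immerman, and S.~Zilberstein. The complexity of decentralized control of Markov decision processes. \emph{Mathematics of Operations Research}, 27:819--840, 2002.
\bibitem{BOS} K.~Buchin, T.~Ophelders, and B.~Speckmann. SETH says: Weak Fr\'echet distance is faster, but only if it is continuous and in one dimension. In \emph{SODA}, 2019.
\bibitem{Cook} S.~A. Cook. A hierarchy for nondeterministic time complexity. \emph{Journal of Computer and System Sciences}, 7:343--353, 1973.
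\bibitem{EKKRV} F.~Erg\"un, S.~Kannan, R.~Kumar, R.~Rubinfeld, and M.~Viswanathan. Spot-checkers. \emph{Journal of Computer and System Sciences}, 60:717--751, 2000.
\bibitem{HD} R.~A. Hearn and E.~D. Demaine. \emph{Games, Puzzles, and Computation}. A K Peters, 2009.
\bibitem{Hol} T.~Holenstein. Parallel repetition: Simplifications and the no-signaling case. In \emph{STOC}, 2007. Theorem~4 of arXiv:cs/0607139.
\bibitem{LZV} J.~Li, B.~Zanuttini, and V.~Ventos. Combinatorial games with incomplete information. In \emph{IJCAI}, 2024.
\bibitem{Mah} S.~R. Mahaney. Sparse complete sets for NP: Solution of a conjecture of Berman and Hartmanis. \emph{Journal of Computer and System Sciences}, 25:130--143, 1982.
\bibitem{NMT} A.~Nayyar, A.~Mahajan, and D.~Teneketzis. Decentralized stochastic control with partial history sharing: A common information approach. \emph{IEEE Transactions on Automatic Control}, 58:1644--1658, 2013.
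\bibitem{PY} C.~H. Papadimitriou and M.~Yannakakis. A note on succinct representations of graphs. \emph{Information and Control}, 71:181--185, 1986.
\bibitem{PR} G.~L. Peterson and J.~H. Reif. Multiple-person alternation. In \emph{FOCS}, 1979.
\bibitem{PS} A.~Polishchuk and D.~A. Spielman. Nearly-linear size holographic proofs. In \emph{STOC}, 1994.
\bibitem{Raz} R.~Raz. A parallel repetition theorem. \emph{SIAM Journal on Computing}, 27:763--803, 1998.
\bibitem{Wit} H.~S. Witsenhausen. The zero-error side information problem and chromatic numbers. \emph{IEEE Transactions on Information Theory}, 22:592--593, 1976.
\end{thebibliography}

\end{document}
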